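# How Much Storage Replaces Foresight? A Quadratic Law for Product Assembly with Random Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the plant of Neely and Huang, which buys $M$ raw materials and prices $K$ assembled products. We ask how much storage an online plant needs in order to earn as much as a plant with buffers of size $b$ that knows all supply and demand states in advance. The deficit in expected profit must stay bounded over all state sequences and horizons. Suppose there are finitely many states, demands are independent and monotone in price with nondegenerate noise, and optimal demand is piecewise Lipschitz in marginal cost. Then buffers of size $O(b^2)$ suffice for every assembly matrix, even when prices range over intervals. This order is necessary for a one-product plant with linear demand. When that plant is restricted to any compact subset of its prices, we determine the required buffer within a factor $O(\log b)$. It is $b$ times the number of intervals of length $1/b$ needed to cover the subset.

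## 1. Introduction

This paper considers an assembly plant that buys materials, stores them in finite buffers, and posts prices to consumers whose demand is random. Neely and Huang [1] gave a Joint Purchasing and Pricing algorithm (JPP) for this plant. With buffers of size $O(V)$ and an arbitrary sequence of supply and demand states, JPP comes within $O(T/V)$ per slot of a $T$-slot lookahead benchmark. They also remark that a dynamic program might earn the same profit with smaller buffers.

We ask whether extra storage can make up completely for not knowing the future. Our benchmark is a *clairvoyant* with buffers of size $b$. Like the lookahead policy of [1], it knows the future states but not the random demands. Unlike that policy, it sees the whole horizon and must obey its inventory constraints in every slot. We allow the online plant no loss per slot at all. JPP fails this test on a simple plant, for every $V$ (Section 2.3).

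We prove two theorems.

- Under assumptions (A1)–(A4) of Section 2, an online algorithm with buffers $O(b^2)$ trails the clairvoyant by at most $O(b^2)$ in total expected profit, on every state sequence (Theorem 1). The constants depend on the plant.
- For a one-product plant with linear demand and an interval of prices, $\Omega(b^2)$ storage is necessary. When its price set is a compact subset of that interval with box dimension $d$, the required storage is $b^{1+d+o(1)}$ (Theorem 2).

The exponent comes from demand noise. Loosely, the online plant needs about $b$ units of storage for each price level that the clairvoyant can exploit. A price interval has infinitely many levels. However, a clairvoyant with buffer $b$ must move its price by about $1/b$ just to absorb fluctuations in demand, so it can exploit only about $b$ of them.

Comparison with a smaller offline system goes back to Sleator and Tarjan [2]. The closest guarantees we know for arbitrary inputs are those of [1] and [3], whose loss bounds grow linearly with the horizon, and those of Azar, Buchbinder, Levin and Vardi [4] for trading bundles. The latter allow unrestricted valuations. They obtain a logarithmic competitive ratio against an offline trader who pays slightly higher supplier prices. Recent work also treats regret in trading with bounded storage [5] and constant-factor guarantees against unlimited storage in stationary markets [6]. The value of having few or many prices in stationary systems is studied in [7, 8]. We know of no earlier result that gives zero long-run loss against a clairvoyant when prices are continuous.

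Our analysis starts from the inventory-dependent multipliers of [1]. Lemma 3 is a perturbed form of the perceptron cycling theorem [9] and of the invariant-set arguments for greedy error diffusion [10]; see [11, 12] for recent quantitative versions. The inverse-square cost of confining a random walk, used in Appendix C, is familiar from [13, 14]. The main new step is Lemma 5. It uses a standard change-of-measure inequality to show that the clairvoyant gives up profit whenever the online plant has to revise its multipliers.

Section 2 gives the model. Section 3 presents the algorithm and proves Theorem 1. Section 4 treats general price sets and proves the lower bounds.

## 2. System Model

### 2.1 Purchasing, Pricing and Demand

Product $k$ uses a nonzero vector $\beta_k\in\mathbb Z_+^M$ of materials and costs $\alpha_k\ge0$ to assemble. In slot $t$ the plant observes a supply state $X(t)$ and a demand state $Y(t)$.

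It buys a vector $A(t)$ from a finite set $\mathcal A(X(t))\subset\mathbb Z_+^M$ at cost $c(A(t),X(t))$. The set is closed under decreasing coordinates and the cost is nondecreasing, as with the supply and budget limits in [1]. For each product the plant chooses an *option*: either a price $P_k(t)$ in a compact set $\mathcal P_k\subset[0,P_{\max}]$, or no offer, which gives zero demand. It then observes the demands $D_k(t)$ and serves integer amounts $\tilde D_k(t)\le D_k(t)$, subject to $\sum_k\beta_k\tilde D_k(t)\le Q(t)$. Inventory and profit are

$$Q(t+1)=Q(t)+A(t)-\sum_k\beta_k\tilde D_k(t),\qquad \phi(t)=\sum_k(P_k(t)-\alpha_k)\tilde D_k(t)-c(A(t),X(t)).$$

Demands are bounded integers. Their mean $F_k(p,y)$ is known and continuous in $p$. Define the best expected profit at marginal cost $\gamma$ by

$$h_{k,y}(\gamma)=\max\Big\{0,\ \max_{p\in\mathcal P_k}(p-\alpha_k-\gamma)F_k(p,y)\Big\}.$$

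We make four assumptions.

**(A1)** There are finitely many supply and demand states.

**(A2)** $D_k(t)=d_k(P_k(t),Y(t),\xi_k(t))$, where $d_k$ is nonincreasing in the price and the $\xi_k(t)$ are independent uniform random variables.

**(A3)** For each $k,y$, the set of possible values of $D_k$ is the same at all prices, and their probabilities are bounded below by a positive constant.

**(A4)** For each $k,y$, there is a finite set $\Gamma_{k,y}$ such that $h'_{k,y}$ exists and is Lipschitz on each component of $\mathbb R\setminus\Gamma_{k,y}$.

For example, (A2) and (A3) hold if the state fixes the number of customers and each buys independently, with a probability that decreases in price and stays away from $0$ and $1$. The optimal mean demand is $-h'_{k,y}$. Thus (A4) holds for finite price lists, and for price intervals on which revenue is strongly concave in mean demand. It also permits finitely many jumps, which produce the two-price behavior of [1].

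### 2.2 The Clairvoyant Benchmark

A policy *has buffers $b$* if $Q_m(t)\le b$ for all $m,t$ almost surely. For a fixed state sequence $\omega$ of length $T$, let $\Phi_b(\omega)$ be the largest expected total profit of a policy with buffers $b$ that knows $\omega$ and chooses its initial inventory. By backward induction we may take this clairvoyant to be deterministic.

An online policy starts empty and sees only past and current states. It *matches $b$* if, for some constant $C$, its expected total profit is at least $\Phi_b(\omega)-C$ for every finite $\omega$. Let $B^*(b)$ be the least buffer size of an online policy that matches $b$.

### 2.3 Multipliers and Shortfalls

For $\lambda\in\mathbb R^M$, put

$$H(\lambda;x,y)=\max_{a\in\mathcal A(x)}\{\lambda\cdot a-c(a,x)\}+\sum_kh_{k,y}(\beta_k\cdot\lambda).$$

The *shortfall* at $\lambda$ of a decision in slot $t$ is

$$e(t)=H(\lambda;X(t),Y(t))-\mathbb E\big[\phi(t)+\lambda\cdot(Q(t+1)-Q(t))\mid\text{past}\big]\ \ge\ 0.\tag{1}$$

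A purchase or option is *$\lambda$-optimal* if it attains the corresponding maximum in $H$. Making $\lambda$-optimal choices and serving all demand gives shortfall zero. JPP does this with $\lambda_m(t)=(\theta_m-Q_m(t))/V$, for suitable constants $\theta_m$.

JPP need not match even $b=2$. Take one material, sold as it is to one customer per slot, who buys with probability $1-p$ at price $p\in[0.6,0.7]$. Let one unit be available in every slot at cost $0.3$. A plant that charges $0.65$ and buys whenever its stock is $1$ has zero shortfall at $\lambda=0.3$. JPP charges $0.65$ at no more than one of its finitely many inventory levels, and it leaves that level with probability at least $0.35$ per slot. By (1), its deficit grows linearly in time, for every $V$.

## 3. An Algorithm with Frozen Multipliers

The algorithm freezes the JPP multiplier for a phase. Before doing so, it rounds the multiplier so that near-ties between decisions become exact ties. Throughout, $|\cdot|$ is the Euclidean norm, and $C,C',C_1,C_2$ denote constants that depend only on the plant.

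### 3.1 Separated Multipliers

Let $\mathcal L$ be the finite family of affine functions

$$\lambda\cdot(a-a')-c(a,x)+c(a',x)\quad(a,a'\in\mathcal A(x)),\qquad \beta_k\cdot\lambda-\gamma\quad(\gamma\in\Gamma_{k,y}).$$

Call $\lambda$ *$g$-separated* if every member of $\mathcal L$ is, at $\lambda$, either zero or at least $g$ in absolute value.

**Lemma 1 (Rounding).** For each $G\ge1$ there are $G'$ and $\rho_0>0$ with the following property. For every $\lambda$ and $0<\rho\le\rho_0$, there are $s\in[\rho,G'\rho]$ and a $Gs$-separated $\hat\lambda$ with $|\hat\lambda-\lambda|\le s$.

*Proof.* There are finitely many subfamilies of $\mathcal L$. Hence there are $\epsilon_0>0$ and $C$ such that any subfamily whose values at some point are at most $\epsilon\le\epsilon_0$ in absolute value has a common zero within distance $C\epsilon$ of that point.

Start with $\hat\lambda=\lambda$ and $s=\rho$. If $\hat\lambda$ is not $Gs$-separated, move it to such a common zero of all functions with absolute value below $Gs$, and multiply $s$ by $1+CG$. Each round increases the number of vanishing functions. So we may take $G'=(1+CG)^{|\mathcal L|}$ and $\rho_0=\epsilon_0/(GG')$. ∎

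### 3.2 The Algorithm

The constant $R>1$ is fixed in Lemma 3, and $G$ is fixed in the proof of Theorem 1. Let $w_0$ bound the norms of the purchase, the consumption and the inventory change in one slot. Put

$$\Lambda=3+P_{\max}+3\max_k\sum_m\beta_{mk},\qquad \lambda(t)=\Lambda\mathbf 1-Q(t)/V.$$

Here $V=O(b^2)$ is chosen so that

$$V\ge\max\{b/\rho_0,\ GG'^2b^2,\ RG'b,\ w_0\}.\tag{2}$$

**Frozen Purchasing and Pricing (FPP).**

1. *Rounding.* At the start $t_0$ of a phase, apply Lemma 1 to $\lambda(t_0)$ with $\rho=b/V$, obtaining $\hat\lambda$ and $s$. Put $S=sV$ and $u(t)=V(\hat\lambda-\lambda(t))$.
2. *Purchasing.* Among the $\hat\lambda$-optimal purchases $a$, choose one that minimizes $u(t)\cdot a$.
3. *Pricing.* For each $k$, among the $\hat\lambda$-optimal options, choose one that maximizes $u(t)\cdot\beta_k$ times the mean demand. Serve all demand.
4. *Update.* Start a new phase at the first time $t_1$ with $|u(t_1)|\ge RS$.

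Within a phase, $u(t)$ differs from $Q(t)$ by a constant vector. Also $|u(t_0)|\le S$ and $b\le S\le G'b$. The vector $\hat\lambda$ is $g$-separated for $g=GS/V$, and (2) gives

$$gS\le1.\tag{3}$$

### 3.3 Deterministic Queue Bounds

**Lemma 2 (Finite Buffers).** FPP can always serve all demand, and $Q_m(t)\le(\Lambda+2)V$ for all $m,t$.

*Proof.* In each slot of a phase, $|\lambda(t)-\hat\lambda|<RS/V\le1$. If $Q_m(t)>(\Lambda+1)V$, then $\hat\lambda_m<0$ and material $m$ is not bought. This gives the upper bound, and hence $\hat\lambda_i\ge-3$ for all $i$.

If $Q_m(t)<w_0$, then $\hat\lambda_m\ge\Lambda-2$. So $\beta_k\cdot\hat\lambda>P_{\max}$ for every product using material $m$, and no such product is offered at a price with positive demand. ∎

### 3.4 The Cost of Ending a Phase

Fix a state sequence and a phase. Consider a second plant with buffers $b$, inventory $q(t)$, purchases $A'(t)$ and sales $\tilde D'_k(t)$. Let $D_k^-(t)\le D_k^+(t)$ be the demands, at $\xi_k(t)$, of the $\hat\lambda$-optimal options with least and greatest mean. Define

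$$W(t)=1\{A'(t)\text{ is not }\hat\lambda\text{-optimal}\}+\sum_k\operatorname{dist}\big(\tilde D'_k(t),[D_k^-(t),D_k^+(t)]\big).$$

This measures how far the second plant departs from the choices available to FPP.

**Lemma 3 (Tracking).** There is $R>1$, depending only on the plant, such that $t_1\le r$ implies $\sum_{t_0\le t<r}W(t)\ge S$ almost surely.

*Proof.* See Appendix A. ∎

A small change of price has a cost of second order, but an effect on $W$ of first order. The next lemma charges such changes to relative entropy, denoted $\mathrm{KL}$.

**Lemma 4 (Altered Prices).** Let $\hat\lambda$ be $g$-separated, with $g\le1$. Consider a deterministic one-slot decision, including its rule for serving demand, with shortfall $e$ at $\hat\lambda$. Its prices can be altered, keeping everything else fixed, so that:

- the set of possible demand vectors is unchanged;
- the laws of the demand vector satisfy $\mathrm{KL}(\text{original}\,\|\,\text{altered})\le C_1e$;
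- under the altered prices, $\mathbb EW\le C_1e/g$.

*Proof.* See Appendix B. ∎

**Lemma 5 (Cost of a Phase).** Run FPP and the clairvoyant with independent demand noise up to time $T$. Let $e(t)$ be the clairvoyant's shortfall at the multiplier $\hat\lambda$ of the phase starting at $t_0$. Conditionally on both histories up to $t_0$,

$$\mathbb E\sum_{t_0\le t<\min(t_1,T)}e(t)\ \ge\ \frac{gS}{16C_1}\Pr[t_1\le T].$$

*Proof.* Fix $r\le T$ and put $\mathcal E(r)=\mathbb E\sum_{t_0\le t<r}e(t)$, using the same $\hat\lambda$ even after $t_1$. Let $\mathsf P$ be the law of the clairvoyant's demands on $[t_0,r)$.

Now let the clairvoyant apply its usual rule to the demands it observes, but generate those demands from the altered prices of Lemma 4. Call the resulting law $\mathsf P'$. It has the same support as $\mathsf P$, so the clairvoyant remains feasible. The chain rule gives

$$\mathrm{KL}(\mathsf P\|\mathsf P')\le C_1\mathcal E(r).$$

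Drive this altered clairvoyant and FPP with the same variables $\xi_k(t)$. This does not change the law of $t_1$. The quantity $v(t)=C_1e(t)/g$ is known before slot $t$ and bounds the conditional mean of $W(t)$. Put $Z=\min\{1,\sum_{t_0\le t<r}v(t)/S\}$.

The event $\sum v>S$ has probability at most $\mathbb E'Z$. The sum of $W(t)$ over the slots at which the running sum of $v$, including $v(t)$, is at most $S$ has mean at most $S\,\mathbb E'Z$. Lemma 3 and Markov's inequality therefore give

$$\Pr[t_1\le r]\le2\,\mathbb E'Z.$$

Pointwise, $\mathsf P'\le2\mathsf P+2(\sqrt{\mathsf P}-\sqrt{\mathsf P'})^2$, and $\sum(\sqrt{\mathsf P}-\sqrt{\mathsf P'})^2\le\mathrm{KL}(\mathsf P\|\mathsf P')$. Hence, for any $[0,1]$-valued function $Z$ of the demand history,

$$\mathbb E'Z\le2\,\mathbb EZ+2\,\mathrm{KL}(\mathsf P\|\mathsf P').\tag{4}$$

Using (3), we obtain

$$\Pr[t_1\le r]\le\frac{4C_1\mathcal E(r)}{gS}+4C_1\mathcal E(r)\le\frac{8C_1\mathcal E(r)}{gS}.$$

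Return to the independent runs. The left side of the lemma equals $\mathbb E\,\mathcal E(\min(t_1,T))$. If $t_1'$ is an independent copy of $t_1$, it is therefore at least

$$\frac{gS}{8C_1}\Pr[t_1'\le\min(t_1,T)].$$

By symmetry, this probability is at least $\frac12\Pr[t_1\le T]$. ∎

### 3.5 Performance Analysis of FPP

**Theorem 1 (Quadratic Storage Suffices).** Under (A1)–(A4) there is a constant $C$, depending only on the plant, such that for every integer $b\ge1$, FPP has buffers at most $Cb^2$ and

$$\mathbb E\sum_{t=0}^{T-1}\phi(t)\ \ge\ \Phi_b(\omega)-Cb^2$$

for every $T$ and every state sequence $\omega$ of length $T$.

*Proof.* The buffer bound is Lemma 2. Run the two plants independently. Index the phases by $i$, cutting the last one at time $T$, and write $\Delta_i$ for the change over phase $i$. FPP has zero shortfall at its current multiplier. By (1), its expected profit minus the clairvoyant's equals

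$$\mathbb E\sum_te(t)-\mathbb E\sum_i\hat\lambda_i\cdot(\Delta_iQ-\Delta_iq).\tag{5}$$

Let $\lambda_i$ be the value of $\lambda(t)$ at the start of phase $i$. We have $|\hat\lambda_i-\lambda_i|\le S_i/V$, $|\Delta_iQ|\le(R+1+w_0)S_i$ and $|\Delta_iq|\le\sqrt M\,S_i$. Since $\Delta_i\lambda=-\Delta_iQ/V$,

$$\sum_i\lambda_i\cdot\Delta_iQ=\frac V2\big(|\lambda(0)|^2-|\lambda(T)|^2\big)+\sum_i\frac{|\Delta_iQ|^2}{2V}.$$

Summation by parts gives

$$-\sum_i\lambda_i\cdot\Delta_iq\le\lambda(0)\cdot q(0)-\lambda(T)\cdot q(T)+\sum_i\frac{\sqrt M\,b\,|\Delta_iQ|}{V}.$$

By Lemma 2, $|\lambda(t)|$ is bounded by a constant. Thus

$$\sum_i\hat\lambda_i\cdot(\Delta_iQ-\Delta_iq)\le C_2V+C_2\sum_iS_i^2/V,$$

where $C_2\ge1$ does not depend on $G$.

Choose $G=16C_1C_2$, taking $C_1\ge1$. By Lemma 5, the first term of (5) is at least the expected sum of $C_2S_i^2/V$ over completed phases. At most one phase is incomplete, and it has $S_i^2/V\le1$. So (5) is at least $-C_2(V+1)$. ∎

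Averaging over $\omega$ covers every state process that is independent of the demand noise. For any such process, FPP earns at least the long-run profit of the best dynamic program with buffers $b$, without knowing the law of the process.

## 4. General Price Sets and the Necessity of Quadratic Storage

Consider one material, sold as it is with no assembly cost. In each slot either one free unit is available or none is. One customer per slot buys with probability $1-p$. The price set $\mathcal P$ is any nonempty compact subset of $[0.6,0.7]$. Let $N(\eta)$ be the least number of intervals of length $\eta$ that cover $\mathcal P$.

**Theorem 2 (Storage and the Price Set).** There are absolute constants $C$ and $b_0$ such that, for this plant and all $b\ge b_0$:

(a) $\quad C^{-1}\,b\,N(b^{-1}\log b)\ \le\ B^*(b)\ \le\ C\,b\,N(b^{-1})$.

(b) If $\mathcal P=[0.6,0.7]$, then $C^{-1}b^2\le B^*(b)\le Cb^2$.

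The bounds in (a) differ by a factor $O(\log b)$. If $\mathcal P$ has box dimension $d$, they give $B^*(b)=b^{1+d+o(1)}$. For $n$ prices evenly spaced across the interval, they give $b\min(n,b)$ within that factor. The plant in (b) satisfies (A1)–(A4), so the exponent in Theorem 1 cannot be improved.

Put $\mathcal F=\{1-p:p\in\mathcal P\}\subset[0.3,0.4]$. Turning the customer away has the same effect as making no offer. So a decision consists of a purchase $A$ and a sale probability $f\in\mathcal F\cup\{0\}$. At $\lambda=1-2a$, the conditional expectation in (1) is

$$\lambda A+a^2-(f-a)^2.\tag{6}$$

Call a pair $f<f'$ *empty* if no point of $\mathcal F$ lies strictly between them.

### 4.1 The Upper Bound

Put $\eta=1/(500b)$. In each cell of a grid of mesh $\eta$ that meets $\mathcal F$, select the least and greatest points of $\mathcal F$. Together with $0$, this gives $0=f_0<f_1<\dots<f_n$ with $n=O(N(1/b))$. Each consecutive pair is either empty or has difference at most $\eta$. Call the nonempty pairs *close*.

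We build a nonincreasing list of multipliers, called *rungs*. Take the consecutive pairs $(f,f')$ in order.

- An empty pair contributes the rungs $1-2f,\ 1-f-f',\ 1-2f'$.
- A close pair contributes the rungs $1-2f,\ 1-2f'$.

Finally append $1-2f_n$ and $0$. Keep repeated values, so that adjacent rungs from different groups are equal. Call the list $\lambda_1,\dots,\lambda_r$, and put $j_i=\lambda_i-\lambda_{i+1}$ and $S=5b$.

The policy starts on rung $1$. On rung $i$ it makes $\lambda_i$-optimal decisions. It breaks ties toward lower inventory if $Q>iS$, and toward higher inventory otherwise. When $Q$ reaches $(i\pm1)S$, the phase ends and the policy moves to rung $i\pm1$. Nothing is offered on rung $1$, which is left only upward. On rung $r$, supply is declined above $rS$. Thus the policy is feasible with buffer $B=rS+1=O(bN(1/b))$.

Put $z=Q-q$ and sum by parts in (5). Up to $O(B)$, the second term of (5), with its sign, is the expected sum over changes of rung of $z$ times the change in the multiplier. A move from $i$ to $i+1$ contributes at least $-(i+1)Sj_i$. The reverse move contributes at least $(iS-b)j_i$. These moves alternate, and the unpaired ones contribute $O(B)$ in total.

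It therefore suffices to show that the clairvoyant's expected shortfall in each phase pays $(S+b)j_i/2=3bj_i$ for each move between $i$ and $i+1$ that ends the phase. We may choose the coupling of the two plants separately in each phase, since neither marginal law changes.

*Rungs of empty pairs, and the last two rungs.* Use common demand noise. Suppose $j_i>0$ and $Q>iS$. By (6), the online decision is optimal at both $\lambda_i$ and $\lambda_{i+1}$.

Treat purchasing and pricing separately. For each, the clairvoyant's shortfall at $\lambda_i$ equals its shortfall at $\lambda_{i+1}$ plus $j_i$ times the expected contribution to $z(t+1)-z(t)$. Given the past, that contribution has a fixed sign. Hence

$$e(t)\ge j_i\,\mathbb E[(z(t+1)-z(t))^+\mid\text{past}].$$

For the phase to end upward, these positive parts must total at least $S-1-b\ge3b$ over slots with $Q>iS$. The argument for a downward move uses the slots with $Q\le iS$ and is symmetric.

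*Rungs of close pairs.* Use independent noise. The rung is $1-2f$ for some $f\in\mathcal F$, and any adjacent step is at most $2\eta$. Repeat the proof of Lemma 5, altering every offered price to $1-f$.

If the clairvoyant uses $f''\in\mathcal F$, the relative entropy is at most $(f''-f)^2/(f(1-f))\le5e(t)$. A slot in which it makes no offer or declines supply has $e(t)\ge0.09$. After the alteration, and with common noise, $z$ is constant in all other slots. Since $S>b$, the phase cannot end unless such a slot occurs.

By (4), the probability that the phase ends by time $t$ is at most $(2/0.09+10)\mathcal E(t)\le33\,\mathcal E(t)$. The independent-copy argument now gives expected shortfall at least $\Pr[t_1\le T]/66$. Since $1/66\ge3b\cdot2\eta$, this suffices.

This proves the upper bounds in (a) and (b).

### 4.2 The Lower Bound

A *block at rate $a$* is a run of slots whose $j$th slot offers $\lfloor aj\rfloor-\lfloor a(j-1)\rfloor$ free units. We call a rate $a$ *admissible* in the following two cases.

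(i) $\mathcal P=[0.6,0.7]$, $\eta=1/b$, and $a\in[0.33,0.37]$.

(ii) $\mathcal P$ is arbitrary, $\eta=100b^{-1}\log b$, and $a$ is the midpoint of $f<f'$ in $\mathcal F$. Here $f'-f\ge\eta$, and either the pair is empty or $f'-f\le3\eta$.

For now we let the clairvoyant discard stock, but keep its inventory in $[1,b-1]$. This gives it no advantage over a legal plant with buffer $b$. Such a plant can make the same offers and take the free unit whenever its stock is below $b$. By induction it always has at least as much stock, and it earns the same profit.

**Lemma 6 (Steering).** For large $b$ and each admissible $a$, there is a block at rate $a$ with the following property. From any inventory in $[b/8,7b/8]$, the clairvoyant can finish within $b/8$ of either prescribed target, $b/4$ or $3b/4$. Its expected total shortfall at $1-2a$ is at most $C_3b\eta$, where $C_3$ is absolute.

*Proof.* See Appendix C. ∎

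In case (i) there are $\Omega(b)$ admissible rates spaced at least $\eta$ apart.

In case (ii), let $f_1=\min\mathcal F$, and let $f_{i+1}$ be the least point of $\mathcal F$ that is at least $f_i+\eta$. This gives at least $N(\eta)$ points. If $f_{i+1}-f_i\le3\eta$, use the pair $(f_i,f_{i+1})$. Otherwise use the empty pair formed by $\max(\mathcal F\cap[f_i,f_i+\eta])$ and $f_{i+1}$. The midpoints are admissible and spaced at least $\eta$ apart.

In either case, keep a constant fraction of these rates so that their multipliers $1-2a$, written $\lambda_1<\dots<\lambda_n$, have gaps $\delta_i\ge16C_3\eta$.

Suppose $n\ge2$. Take the stationary nearest-neighbor Markov chain that crosses gap $i$ in each direction with probability $\kappa/\delta_i$ per step, where $2\kappa\sum_i\delta_i^{-1}=1$. Denote it by $\lambda^{(l)}$. It has zero drift at interior points and negative drift at $\lambda_n$. Its drift at $\lambda_1$, multiplied by the probability of that point, is $\kappa$. Moreover,

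$$\mathbb E|\lambda^{(l+1)}-\lambda^{(l)}|=2\kappa(n-1).$$

Let the supply sequence consist of the corresponding blocks. By (1) and summation by parts, the expected profit of any plant equals

$$\mathbb E\sum_tH-\mathbb E\sum_te(t)+\mathbb E\sum_lQ^{(l)}\big(\lambda^{(l+1)}-\lambda^{(l)}\big)\tag{7}$$

up to a bounded term. Here $Q^{(l)}$ is the inventory at the end of block $l$. The first sum is the same for all plants.

For an online plant with buffer $B$, the inventory $Q^{(l)}$ is conditionally independent of the next step, given $\lambda^{(l)}$. So the last sum in (7) contributes at most $\kappa B$ per block.

The clairvoyant aims for $3b/4$ when the next step is up and for $b/4$ otherwise. Subtracting $b/2$ from its inventory changes the last sum by a telescoping term. That sum therefore contributes at least

$$\frac b8\cdot2\kappa(n-1)$$

per block. Every step has size at least $16C_3\eta$, so the shortfall per block is at most $C_3b\eta\le(b/16)\cdot2\kappa(n-1)$.

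Letting the number of blocks grow, we see that matching $b$ requires

$$B\ge b(n-1)/8.$$

This proves (b). It also proves (a) when $N(\eta)$ exceeds an absolute constant, since $N(\eta)\ge N(b^{-1}\log b)/100$.

For the remaining case it is enough to show $B=\Omega(b)$. Alternate $b$ slots of supply with long runs of no supply. In each cycle the clairvoyant sells at least $b-1$ units in expectation, all at the highest price. The online plant sells at most $0.4b+B$ units in expectation. Hence $B\ge0.6b-1$. This completes the proof of Theorem 2. ∎

## 5. Conclusions

Under (A1)–(A4), squaring the buffer size, up to a constant, makes up completely for not knowing future supply and demand states. No smaller order works for all such plants. In the one-product example, the exponent is one plus the box dimension of the price set, whenever that dimension exists.

The constant in Theorem 1 depends on the assembly matrix and the demand curves, and our proof gives no polynomial bound on it in $M$ and $K$. Assumption (A3) excludes price ranges over which demand falls to zero. We have not determined $B^*(b)$ for such ranges, or removed the logarithm from Theorem 2(a).

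## Appendix A — Proof of Lemma 3

Let $\mathcal V$ consist of the vectors $\pm\beta_k$ and the nonzero differences of feasible purchases, all scaled to unit length. We first construct $\epsilon>0$ and a norm with $|z|\le\|z\|\le2|z|$ such that every subgradient $\nu$ of the norm at $z\ne0$ satisfies

$$\nu\cdot v>0\ \Longrightarrow\ z\cdot v\ge\epsilon|z|\qquad(v\in\mathcal V).\tag{8}$$

Let $U$ range over the subspaces spanned by subsets of $\mathcal V$, including $\{0\}$. Write $z_U$ for the component of $z$ orthogonal to $U$. Put

$$\sigma=\min\{|v_U|:v\in\mathcal V,\ v\notin U\},\qquad\delta_0=0,\qquad\delta_j=\tfrac12(\sigma/4)^{M-j}\quad(1\le j\le M),$$

and define

$$\|z\|=\max_U\frac{|z_U|}{\sqrt{1-\delta_{\dim U}^2}}.$$

Let $|z|=1$, and let $U$, of dimension $j$, attain the maximum. Comparison with $\{0\}$ gives $|z_U|^2\ge1-\delta_j^2$, so $|z-z_U|\le\delta_j$. If $z_U\cdot v>0$, then $v\notin U$, and comparison with $U+\mathbb Rv$ gives

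$$\frac{(z_U\cdot v)^2}{|v_U|^2}\ge|z_U|^2\,\frac{\delta_{j+1}^2-\delta_j^2}{1-\delta_j^2}\ge\frac{\delta_{j+1}^2}{4}.$$

Thus $z\cdot v\ge\sigma\delta_{j+1}/2-\delta_j\ge\sigma\delta_1/4$. Every subgradient is a nonnegative combination of the vectors $z_U$ for maximizing $U$. This proves (8) with $\epsilon=\sigma\delta_1/4$.

Now put $z(t)=u(t)-q(t)+q(t_0)$, and consider a slot of the phase. Replace $A'(t)$ by $A(t)$ if it is not $\hat\lambda$-optimal. Replace each $\tilde D'_k(t)$ by the nearest point of $[D_k^-(t),D_k^+(t)]$. This splits the increment of $z$ as $\zeta+\zeta'$, where $\zeta$ is the increment after these replacements, $|\zeta|\le C$ and $|\zeta'|\le CW(t)$.

By (A2), FPP sells $D_k^+(t)$ when $u(t)\cdot\beta_k>0$, and $D_k^-(t)$ when $u(t)\cdot\beta_k<0$. Together with the purchasing rule, this shows that $\zeta$ is a nonnegative combination of vectors $v\in\mathcal V$ with $u(t)\cdot v\le0$.

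Put $\hat z=z(t)+\zeta$, so that $|\hat z-u(t)|\le C'b$. If $|\hat z|>C'b/\epsilon$, then each of these $v$ has $\hat z\cdot v<\epsilon|\hat z|$. By (8), a subgradient $\nu$ at $\hat z$ satisfies $\nu\cdot\zeta\le0$. Convexity then gives $\|\hat z\|\le\|z(t)\|$. In all cases,

$$\|z(t+1)\|\le\max\{\|z(t)\|,\,2C'b/\epsilon\}+2CW(t).$$

Since $|z(t_0)|\le S$ and $b\le S$, it follows that

$$|u(t)|\le C''\Big(S+\sum_{t_0\le\tau<t}W(\tau)\Big)\qquad(t_0\le t\le t_1),$$

where $C''\ge1$ depends only on the plant. Take $R=2C''$. ∎

## Appendix B — Proof of Lemma 4

Let $\pi\in(0,1]$ be a lower bound on the probability of every possible demand vector, over all states and options. Let $\bar D\ge1$ bound each demand, and let $\ell\ge1$ be a Lipschitz constant in (A4).

Write $e=e_0+\sum_ke_k$, a sum of nonnegative purchasing and pricing shortfalls. By separation, a nonoptimal purchase has $e_0\ge g$. This accounts for the first term of $W$.

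Fix $k$, and drop $k$ and $y$ from the notation. We may assume that demand is not identically zero. Then $F\ge\pi$ at every price, and $\tau=\max\mathcal P-\alpha$ is a kink of $h$, so $\tau\in\Gamma$. Put $\gamma=\beta\cdot\hat\lambda$.

Let $p$ be the offered price, with demand $D'$ and sales $\tilde D'$. If there is no offer, take any $p$ and set $\tilde D'=0$. With $m=p-\alpha-\gamma$,

$$e_k=h(\gamma)-m\,\mathbb E\tilde D'.$$

Let $W_k\le\bar D$ be this product's term in $W$. If $e_k\ge\pi^2g/(2\bar D)$, then $W_k\le Ce_k/g$ and we leave the price alone. Assume from now on that $e_k$ is smaller. Put $\sigma=h(\gamma)-mF(p)\ge0$.

*Case $\gamma<\tau$.* Here $h(\gamma)\ge\pi g$. So the product is offered and $m>\pi g/(2\bar D)$. Refusing any demand on any possible outcome would cost at least $m\pi>e_k$. Hence all demand is served, and $\sigma=e_k$.

*Case $\gamma\ge\tau$.* Making no offer is optimal, so $D^-=0$. If $\tilde D'=0$ on every outcome, then $W_k=0$ and we are done. Otherwise $\mathbb E\tilde D'\ge\pi$, and $e_k\ge\pi|m|\ge\pi(\gamma-\tau)$. Separation forces $\gamma=\tau$, and $\sigma\le\bar De_k/\pi$.

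In both remaining cases, $\gamma\le\tau$ and $\sigma\le\bar De_k/\pi$. Also, on every possible outcome,

$$W_k\le\operatorname{dist}(D',[D^-,D^+]).$$

This inequality survives any alteration of prices, because the possible outcomes and the serving rule do not change.

The extreme optimal mean demands are $f^+=-h'(\gamma-)$ and $f^-=-h'(\gamma+)$. By (A2), the last displayed distance has mean $d=\operatorname{dist}(F(p),[f^-,f^+])$. If $d=0$ we are done.

If $F(p)=f^++d$, then for $0\le s\le g$, separation and (A4) give

$$h(\gamma)-\sigma+s(f^++d)=(m+s)F(p)\le h(\gamma-s)\le h(\gamma)+sf^++\ell s^2/2.$$

If $F(p)=f^--d$, use $\gamma+s$ in the same way. In either case,

$$\sigma\ge sd-\ell s^2/2\qquad(0\le s\le g).$$

If $d\ge\ell g$, take $s=g$. Then $\mathbb EW_k\le d\le2\sigma/g$, and we leave the price alone.

If $d<\ell g$, take $s=d/\ell$ to get $d^2\le2\ell\sigma$. Replace $p$ by an optimal price whose mean demand is the nearer of $f^-$ and $f^+$. This option is indeed a price: $f^+>0$ because $\gamma\le\tau$, and $f^->0$ if $F(p)<f^-$. After the replacement, $W_k=0$.

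By (A2), the old and new demands differ with probability at most $d$. Bounding relative entropy by the chi-squared divergence gives

$$\mathrm{KL}\le4d^2/\pi\le Ce_k.$$

Relative entropies add over the independent products. Summing over $k$ proves the lemma. ∎

## Appendix C — Proof of Lemma 6

Let the block have length $T$, chosen below, and put $w=b/16$. Define a planned inventory $\bar q$ that starts at the actual inventory, gains each free unit, and loses a constant amount $\bar f$ per slot. Choose $\bar f$ so that $\bar q$ ends at the target. Then $|\bar f-a|\le b/T$, and $\bar q$ stays within $1$ of a straight line.

The clairvoyant takes all supply and controls $z=q-\bar q$. It suffices to keep $|z|\le w+1$. This keeps $q$ in $[1,b-1]$ and ends the block within $b/8$ of the target.

A *forced move* makes no offer and, if $z>0$, discards one unit. In both cases below, $\bar f\in[1/4,1/2]$. So a forced move shifts $z$ toward zero by between $1/4$ and $1$. Its shortfall is at most $1$.

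*Case (i).* Take $T=b^2$ and $\Psi(z)=-\log(1-z^2/w^2)$. Direct calculation gives

$$\Psi''=\frac1{(w-z)^2}+\frac1{(w+z)^2}\le\frac2{w^2}+\frac32\Psi'^2.$$

If $|\Psi'(z)|\le1/200$, use the sale probability $f=\bar f+4\Psi'(z)$, which lies in $\mathcal F$. Otherwise make a forced move.

For large $b$, an unforced move starts at distance at least $100$ from $\pm w$. It has size at most $1$, so $|z|<w$ is preserved and $\Psi''$ changes by a factor of at most $2$ along the move. Its mean is $-4\Psi'$. Taylor's theorem gives

$$\mathbb E\,\Delta\Psi\le-4\Psi'^2+\Psi''\le\frac2{w^2}-2\Psi'^2.$$

Along a forced move, $|\Psi'|\ge1/400$, so $\Psi$ decreases by at least $1/1600$.

Since $\Psi$ starts at zero and is nonnegative, summing these inequalities shows that two quantities have expectation $O(T/w^2)=O(1)$: the number of forced moves, and the sum of $\Psi'^2$ over unforced moves. An unforced move has shortfall

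$$(f-a)^2\le2/b^2+32\Psi'^2.$$

The expected total shortfall is therefore $O(1)=O(b\eta)$.

*Case (ii).* Put $J=f'-f$ and $T=\lceil4b/J\rceil\le b^2$, so that $|\bar f-a|\le J/4$. Make a forced move if $|z|\ge w$. Otherwise use $f'$ when $z>0$ and $f$ when $z\le0$.

An unforced move has drift at least $J/4$ toward zero, and its two possible values differ by $1$. By Hoeffding's lemma, $e^{2Jz}$ is a supermartingale while $0<z<w$, and $e^{-2Jz}$ is one while $-w<z\le0$.

There are at most $T$ excursions on one side of zero, each starting with $|z|\le1$. Each reaches $|z|\ge w$ with probability at most $e^{-2J(w-1)}\le b^{-12}$. So the expected number of forced moves is at most $T^2b^{-12}\le1$.

If the pair is empty, unforced moves have zero shortfall by (6). Otherwise $J\le3\eta$, and their total shortfall is at most $TJ^2/4\le2bJ\le6b\eta$. ∎
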